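\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{A Direct Proof of the Infinite-message Sum-rate Characterization
for Independent Sources in Collocated Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interactive computation of a function of independent, finite-alphabet,
memoryless sources in a collocated network is considered. Ma and Ishwar
proved that the source entropy minus the infinite-message minimum
sum-rate is the least functional which is concave in each marginal pmf
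and is at least the entropy wherever the function is almost surely
constant. Their proof rests on a single-letter coding theorem for every
finite number of messages. Here the same result is derived directly
from the definition of a code. Concavity is obtained from one greedily
chosen list of codes, and minimality from Jensen's inequality and a
union bound. No layered random codebooks, chains of auxiliary random
variables, cardinality bounds, or compactness arguments are needed. The
proof also gives a finite-blocklength lower bound which does not depend
on the number of messages. This bound is illustrated with the minimum
function of Bernoulli sources.
\end{abstract}

\section{Introduction}

In this paper, we give a short, self-contained proof of the main
theorem of Ma and Ishwar \cite{MI10} on function computation in
collocated networks. In such a network, $m$ nodes hold independent
discrete memoryless sources and speak in turn, and whatever one of them
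says is heard by all. A sink, which only listens, has to recover a
samplewise function of the sources with vanishing block error
probability. The smallest total rate at which this can be done with $t$
messages decreases to a limit as $t$ grows. The theorem of \cite{MI10}
identifies this limit through the least member of a family of
functionals which are concave in each marginal pmf.

The statement involves no auxiliary random variables, but its proof in
\cite{MI10} is carried out on a formula with $t$ of them, namely the
single-letter characterization of the $t$-message sum-rate in
\cite{MIG09}. Most of the work lies in that formula. It requires a
$t$-stage random coding argument, a single-letterization, and
cardinality bounds which allow the error to be removed by compactness.
Our objective is to show that the infinite-message theorem needs none
of this.

We argue with the codes themselves. For concavity, one node picks, from
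a greedily built list, the code which suits its own block best. For
minimality, we follow the posterior pmf of a single sample and, after
the last message, replace each of its marginals by the empirical pmf of
a few independent draws. If the function is nearly constant under the
posterior, then it is usually \emph{exactly} constant under the new
pmf, and little entropy has been lost. The only tools used are Jensen's
inequality, the union bound, the weak law of large numbers, and basic
properties of entropy.

Related characterizations were obtained from single-letter formulas for
two-terminal computation in \cite{MI09} and for key generation in
\cite{LCV}; see also \cite{MIG12} for collocated networks. The link
between separate concavity and martingales which move one coordinate at
a time goes back to Aumann and Hart \cite{AH}. In information
complexity, a concavity characterization for single-sample, zero-error
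protocols appears in \cite{BGPW,FHLY}, and separately concave
potentials are used for explicit bounds in \cite{W26}. There, the
passage to two-party block codes with small error is made by further
theorems, on amortization \cite{BR} and on continuity at zero error
\cite{BGPW,DFHL}. From \cite{MI10} we retain two ideas: splitting a
marginal by a binary label, and applying Jensen's inequality once per
message. The greedy list is in the spirit of the classical arguments of
Feinstein \cite{F} and Lov\'asz \cite{L}. The rectangle property of
protocols \cite{KN} and the bound on the bias of empirical entropy
\cite{P} are standard, and both are proved where they are used. Our
contribution is the direct route, and in particular the resampling
step, which we have not seen used for this purpose.

Sec.~\ref{sec:problem} gives the definitions and describes the earlier
proof. Sec.~\ref{sec:char} states the theorem and proves it. In
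Sec.~\ref{sec:finite} we read a finite-blocklength bound off the proof
and examine it on an example.

\section{Interactive Computation in Collocated Networks}
\label{sec:problem}

\subsection{Problem formulation}

The model is that of \cite{MI10}. Fix finite alphabets
$\mathcal X_1,\ldots,\mathcal X_m$ and a function
$f:\mathcal X_1\times\cdots\times\mathcal X_m\to\mathcal Z$. Let
$\mathcal P$ be the set of all product pmfs $p=\prod_j p_j$ on the
domain of $f$; full support is not required. The samples
$X^m(i)=(X_1(i),\ldots,X_m(i))$, $i=1,\ldots,n$, are iid with pmf
$p\in\mathcal P$. Node-$j$ holds the block
$\bX_j=(X_j(1),\ldots,X_j(n))$, and the sink wants
$\mathbf Z=(Z(1),\ldots,Z(n))$, where $Z(i)=f(X^m(i))$. Logarithms are
to base $2$, and $H(p)$ is the entropy of $p$.

\begin{definition}\label{def:code}
A $t$-message code of blocklength $n$ initiated by node-$k$ produces
messages $M_1,\ldots,M_t$ in finite sets
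$\mathcal M_1,\ldots,\mathcal M_t$. Message $M_s$ is a function of
$M^{s-1}:=(M_1,\ldots,M_{s-1})$ and $\bX_j$, where
$j\equiv k+s-1 \pmod m$. The output $\widehat{\mathbf Z}$ of the sink
is a function of $M^t$.
\end{definition}

\begin{definition}\label{def:rate}
A tuple $\mathbf R=(R_1,\ldots,R_t)$ is admissible for $p$ with initial
node $k$ if, for every $\epsilon>0$ and all sufficiently large $n$,
some such code has $\frac1n\log|\mathcal M_s|\le R_s+\epsilon$ for all
$s$ and $\pP(\widehat{\mathbf Z}\ne\mathbf Z)\le\epsilon$. The infimum
of $\sum_s R_s$ over these tuples is denoted by $R^k_{sum,t}(p)$.
\end{definition}

\begin{remark}\label{rem:limit}
For $t\ge m$, $R^k_{sum,t}(p)$ is finite, since every node can
broadcast its block. Padding a code with null messages shows that
$R^k_{sum,t}$ is nonincreasing in $t$ and that
$R^{k'}_{sum,t+m}\le R^k_{sum,t}$ for all $k,k'$. Hence
$R_{sum,\infty}(p):=\lim_{t\to\infty}R^k_{sum,t}(p)$ exists in
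$[0,\infty)$ and is the same for all $k$.
\end{remark}

\subsection{The earlier route through finite $t$}

The proof in \cite{MI10} starts from the following result. We quote it
for comparison only and never use it.

\begin{fact}[\!\!{\cite[Corollary~1]{MIG09}}, as stated in \cite{MI10}]
\label{fact:single}
$R^k_{sum,t}(p)$ is the minimum of $I(X^m;U^t)$ over $U_1,\ldots,U_t$
such that $H(f(X^m)|U^t)=0$ and each
$U_s-(U^{s-1},X_j)-(X_l)_{l\ne j}$, $j\equiv k+s-1\pmod m$, is a Markov
chain. The alphabet sizes of the $U_s$ can be bounded in terms of $t$
and the $|\mathcal X_j|$.
\end{fact}

Achievability in Fact~\ref{fact:single} uses $t$ successive conditional
random codes. The converse builds the $U_s$ from the messages, the past
samples, and a time-sharing variable, checks the Markov chains, and
applies Fano's inequality. This makes $H(f(X^m)|U^t)$ small but not
zero, so Carath\'eodory's theorem and a limiting argument at fixed $t$
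follow. Finally, \cite{MI10} turns the formula into a recursion in $t$
by conditioning on $U_1$. The proof in Sec.~\ref{sec:char} replaces
this entire sequence.

\section{Characterization of $R_{sum,\infty}(p)$}\label{sec:char}

\subsection{The rate reduction functional}

Following \cite{MI10}, we measure the saving over reproducing all the
sources at the sink:
\[
\rho_\infty(p):=H(p)-R_{sum,\infty}(p).
\]
Let $\mathcal P_f$ be the set of $p\in\mathcal P$ such that $f$ is
constant on the support of $p$. The saving with no messages is
$\rho_0(p):=H(p)$ for $p\in\mathcal P_f$, and $\rho_0(p):=-\infty$
otherwise.

\subsection{Main result}

\begin{definition}\label{def:F}
The family $\mathcal F$ consists of all $\rho:\mathcal P\to\mathbb R$
with the following two properties.
\begin{enumerate}
\item $\rho\ge\rho_0$, that is, $\rho(p)\ge H(p)$ for all
$p\in\mathcal P_f$.
\item For each $k$, $\rho(\prod_j p_j)$ is concave in $p_k$ when the
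other marginals are fixed.
\end{enumerate}
\end{definition}

\begin{theorem}[Ma and Ishwar \cite{MI10}]\label{thm:main}
For independent finite-alphabet memoryless sources and any $f$:
(i) $\rho_\infty\in\mathcal F$;
(ii) $\rho_\infty(p)\le\rho(p)$ for every $\rho\in\mathcal F$ and every
$p\in\mathcal P$.
\end{theorem}

The idea for (i) is that a mixture of two pmfs is a source whose
samples carry hidden binary labels. If the labels were public, the
nodes could run one code on each class of samples. A short list of
labelings is enough to offer node-$k$ one which works about as well as
the true one. The idea for (ii) is that neither a message nor a
resampling of the marginals can increase the mean of $\rho$ at the
posterior pmf, and that resampling usually lands in $\mathcal P_f$,
where property 1) applies.

\begin{IEEEproof}
(i) By Remark~\ref{rem:limit}, $\rho_\infty$ is real-valued. If
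$p\in\mathcal P_f$, null messages suffice, which gives property 1).

For property 2), let $p^{(0)},p^{(1)}\in\mathcal P$ differ only in the
$k$-th marginal. Let $p=\lambda_0p^{(0)}+\lambda_1p^{(1)}$, where
$\lambda_0,\lambda_1>0$ and $\lambda_0+\lambda_1=1$, and put
\[
J:=H(p)-\lambda_0H(p^{(0)})-\lambda_1H(p^{(1)}).
\]
Let $t\ge m$, and let the $t$-tuple $\mathbf R^{(b)}$ be admissible for
$p^{(b)}$ with initial node $k$, $b=0,1$. We will show that
\begin{equation}\label{eq:tuple}
\lambda_0\mathbf R^{(0)}+\lambda_1\mathbf R^{(1)}+(J,0,\ldots,0)
\end{equation}
is admissible for $p$. Summing the rates, taking infima, and letting
$t\to\infty$ then gives
$R_{sum,\infty}(p)\le J+\sum_b\lambda_bR_{sum,\infty}(p^{(b)})$. This
is the required inequality
$\rho_\infty(p)\ge\sum_b\lambda_b\rho_\infty(p^{(b)})$.

Generate the sources by drawing iid labels
$\mathbf B=(B(1),\ldots,B(n))$ with pmf $(\lambda_0,\lambda_1)$ and
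then drawing each $X^m(i)$ from $p^{(B(i))}$. The pair
$(\bX_k,\mathbf B)$ is independent of the other blocks, and
$I(X_k(i);B(i))=J$. Write $P$ for the pmf of this pair and for its
marginals. Fix $0<\epsilon<\min\{\lambda_0,\lambda_1,1/4\}$ and let $n$
be large.

Call $\bb\in\{0,1\}^n$ \emph{balanced} if the frequency of each label
$b$ in it is within $\epsilon$ of $\lambda_b$. For balanced $\bb$, let
$C_\bb$ be the code which runs, in parallel for $b=0,1$, the code of
Definition~\ref{def:rate} for $p^{(b)}$ on the positions labeled $b$.
Its $s$-th message has rate at most
\[
r_s:=\textstyle\sum_b(\lambda_b+\epsilon)(R_s^{(b)}+\epsilon).
\]
Let $d(\bx,\bb)$ be the probability, over the other blocks, that
$C_\bb$ errs when node-$k$ holds $\bx$. By the union bound,
\begin{equation}\label{eq:true}
\E[d(\bX_k,\bb)\mid\mathbf B=\bb]\le2\epsilon .
\end{equation}

Given a list of balanced strings, let $g(\bx)$ be the minimum of
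$d(\bx,\bb)$ over the list, with $g\equiv1$ for the empty list. Put
$L:=2^{n(J+2\epsilon)}$. Start with the empty list, and keep adding a
balanced string which lowers $\E g(\bX_k)$ by more than $1/L$, as long
as there is one. This stops with at most $L$ strings, and then
\begin{equation}\label{eq:stop}
\sum_\bx P(\bx)\,[g(\bx)-d(\bx,\bb)]^+\le 1/L
\end{equation}
for every balanced $\bb$, where $[y]^+:=\max\{y,0\}$. Let $T$ be the
set of $(\bx,\bb)$ with $\bb$ balanced and
$P(\bx,\bb)\le2^{n(J+\epsilon)}P(\bx)P(\bb)$. For all large $n$,
\begin{align*}
\E g(\bX_k)
&\stackrel{(a)}{\le}\epsilon+\sum_{T}P(\bx,\bb)\,g(\bx)\\
&\stackrel{(b)}{\le}3\epsilon+\sum_{T}P(\bx,\bb)\,[g(\bx)-d(\bx,\bb)]^+\\
&\stackrel{(c)}{\le}3\epsilon+2^{n(J+\epsilon)}/L\ \le\ 4\epsilon .
\end{align*}
Step (a) holds because $g\le1$ and $P(T)\to1$. The latter is the weak
law of large numbers, applied to the label counts and to
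$\log\frac{P(\bX_k,\mathbf B)}{P(\bX_k)P(\mathbf B)}$, a sum of $n$ iid
terms with mean $J$. Step (b) uses $g\le d+[g-d]^+$ and
(\ref{eq:true}). Step (c) uses the definition of $T$ and
(\ref{eq:stop}).

Since $4\epsilon<1$, the list is not empty. Node-$k$ picks the listed
$\bb$ which minimizes $d(\bX_k,\bb)$ and attaches its index to the
first message, and the network runs $C_\bb$. This code has error
probability $\E g(\bX_k)\le4\epsilon$ and rates at most
$(r_1+J+2\epsilon,r_2,\ldots,r_t)$. As $\epsilon$ can be arbitrarily
small, (\ref{eq:tuple}) is admissible.

\medskip
(ii) Let $\rho\in\mathcal F$ and put $a:=\sum_j|\mathcal X_j|$, so that
$H\le a$ on $\mathcal P$. If $\hat q_1,\ldots,\hat q_m$ are
independent, finitely-valued random pmfs with means $q_1,\ldots,q_m$,
then Jensen's inequality, applied to one marginal at a time, gives
\begin{equation}\label{eq:jensen}
\textstyle\rho(\prod_jq_j)\ge\E\,\rho(\prod_j\hat q_j).
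\end{equation}
Taking $\hat q_j$ to be the point mass at a draw from $q_j$ shows that
$\rho\ge0$, because point masses belong to $\mathcal P_f$.

Fix $p\in\mathcal P$, any code, and a position $i$, and let
$\epsilon_i:=\pP(\widehat Z(i)\ne Z(i))$. Let $Q^{(s)}$ be the
conditional pmf of $X^m(i)$ given $M^s$, so that $Q^{(0)}=p$. The
source blocks which produce a given value of $M^s$ form a product set
$A_1\times\cdots\times A_m$, because a message from node-$j$ only
subdivides $A_j$. As the blocks are independent, $Q^{(s)}$ is the
product over $j$ of the pmfs of $X_j(i)$ given $\bX_j\in A_j$. Thus
$Q^{(s)}\in\mathcal P$, and each message changes only the marginal of
its sender.

Write $Q^{(t)}=Q=\prod_jQ_j$ and fix an integer $N\ge1$. Given $M^t$,
draw letters $Y_{j,1},\ldots,Y_{j,N}$ from $Q_j$ for each $j$, all
independently. Let $\widehat Q_j$ be their empirical pmf and let
$\widehat Q:=\prod_j\widehat Q_j$. Then
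\begin{align}
\rho(p)&\stackrel{(d)}{\ge}\E\rho(Q)
\stackrel{(e)}{\ge}\E\rho(\widehat Q)
\stackrel{(f)}{\ge}\E H(\widehat Q)-aN^m\epsilon_i\nonumber\\
&\stackrel{(g)}{\ge}H(X^m(i)|M^t)-2a/N-aN^m\epsilon_i .
\label{eq:chain}
\end{align}
Step (d) is Jensen's inequality in the sender's marginal, once per
message, using $\E[Q^{(s+1)}|M^s]=Q^{(s)}$. Step (e) is
(\ref{eq:jensen}), conditioned on $M^t$.

For step (f), note that the support of $\widehat Q$ consists of the
$N^m$ tuples $(Y_{1,l_1},\ldots,Y_{m,l_m})$. Given $M^t$, which
determines $\widehat Z(i)$, each of them has the same pmf $Q$ as
$X^m(i)$. So the value of $f$ at each one differs from $\widehat Z(i)$
with overall probability $\epsilon_i$. By the union bound,
$\pP(\widehat Q\notin\mathcal P_f)\le N^m\epsilon_i$. Now use
$\rho\ge H$ on $\mathcal P_f$, and $\rho\ge0\ge H-a$ elsewhere.

For step (g), condition on $M^t$. From $\E\widehat Q_j=Q_j$ and
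$\ln y\le y-1$ we get
\begin{align*}
H(Q_j)-\E H(\widehat Q_j)&=\E D(\widehat Q_j\|Q_j)\\
&\le(\log e)\sum_x\frac{\operatorname{Var}\widehat Q_j(x)}{Q_j(x)}
\le\frac{2|\mathcal X_j|}{N},
\end{align*}
where $x$ ranges over the support of $Q_j$ and
$\operatorname{Var}\widehat Q_j(x)\le Q_j(x)/N$. Summing over $j$ and
averaging over $M^t$ gives (g), since $\E H(Q)=H(X^m(i)|M^t)$.

Finally,
\[
\sum_iH(X^m(i)|M^t)\ge H(\bX_1,\ldots,\bX_m|M^t)= nH(p)-H(M^t).
\]
Averaging (\ref{eq:chain}) over $i$, with
$\bar\epsilon:=\frac1n\sum_i\epsilon_i$, therefore yields
\begin{equation}\label{eq:converse}
\tfrac1nH(M^t)\ge H(p)-\rho(p)-2a/N-aN^m\bar\epsilon .
\end{equation}
If $\mathbf R$ is admissible, then for every $\epsilon>0$ some code has
$\frac1nH(M^t)\le\sum_sR_s+t\epsilon$ and $\bar\epsilon\le\epsilon$.
Letting $\epsilon\to0$ and then $N\to\infty$ gives
$\sum_sR_s\ge H(p)-\rho(p)$. Hence $R_{sum,\infty}(p)\ge H(p)-\rho(p)$,
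which is (ii).
\end{IEEEproof}

\begin{remark}
No continuity of $\rho$ was assumed or used. The passage from small
error to zero error, which in Fact~\ref{fact:single} takes cardinality
bounds and compactness, is made in steps (e)--(g). We have not reproved
Fact~\ref{fact:single} itself; Theorem~\ref{thm:main} does not need it.
\end{remark}

\section{Finite-blocklength lower bound}\label{sec:finite}

The limit $R_{sum,\infty}$ is defined by letting $n$ grow first and $t$
afterwards. Since neither appears on the right side of
(\ref{eq:converse}), the same quantity bounds every individual code.

\begin{corollary}\label{cor:finite}
Let $p\in\mathcal P$ and $a=\sum_j|\mathcal X_j|$. Every code, with any
blocklength $n$ and any number $t$ of messages, whose average
per-sample error probability is $\bar\epsilon$ satisfies
\[
\frac1n\sum_{s=1}^t\log|\mathcal M_s|\ge
R_{sum,\infty}(p)-5a\,\bar\epsilon^{\,1/(m+1)} .
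\]
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{thm:main}(i) we may take $\rho=\rho_\infty$ in
(\ref{eq:converse}). If $\bar\epsilon=0$, let $N\to\infty$. Otherwise
take $N=\lfloor\bar\epsilon^{\,-1/(m+1)}\rfloor$, which is at least
$\frac12\bar\epsilon^{\,-1/(m+1)}$.
\end{IEEEproof}

Thus the sum-rate cannot be brought below $R_{sum,\infty}(p)$ by
letting $t$ grow with $n$, even if only the per-sample error
probability has to vanish. We do not claim that the exponent $1/(m+1)$
is the best possible. For two-party information complexity, a loss of
order $h_2(\sqrt{\epsilon})$ at error $\epsilon$ is proved in
\cite{DFHL}, where $h_2$ is the binary entropy function. The following
example shows that no exponent larger than $1/m$ can hold uniformly
in $p$.

\smallskip
\noindent\emph{Example: (MIN function)} Let $m\ge2$,
$X_j\sim\mathrm{Ber}(\theta_j)$, and $f(x^m)=\min_jx_j$. Then
$p\in\mathcal P_f$ if and only if some $\theta_j$ is $0$ or all are
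$1$. Let $S:=(\sum_j1/\theta_j)^{-1}$, with $S:=0$ if some $\theta_j$
is $0$, and define
\[
\rho(p):=\sum_jh_2(\theta_j)-S+\frac1m\prod_j\theta_j .
\]
This equals $H(p)$ on $\mathcal P_f$. Now fix all parameters except
$\theta_k$. Either $S\equiv0$, in which case $\rho$ is clearly concave
in $\theta_k$, or $S=A\theta_k/(A+\theta_k)$ for a constant $A>0$. In
the second case $\rho$ is continuous in $\theta_k\in[0,1]$, and on
$(0,1)$,
\[
\frac{\partial^2\rho}{\partial\theta_k^2}
=h_2''(\theta_k)+\frac{2A^2}{(A+\theta_k)^3}
\le-\frac1{\theta_k}+\frac{2}{3\theta_k}<0 .
\]
So $\rho\in\mathcal F$. When all the $\theta_j$ equal $\theta$,
Theorem~\ref{thm:main}(ii) gives
$R_{sum,\infty}\ge(\theta-\theta^m)/m$. The code which sends nothing
and outputs zeros has $\bar\epsilon=\theta^m$. Its sum-rate, zero, lies
at least $(\bar\epsilon^{\,1/m}-\bar\epsilon)/m$ below
$R_{sum,\infty}$, and letting $\theta\to0$ proves the claim about the
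exponent.

\end{document}
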